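# On the price of facets in Fenchel and Dantzig-Wolfe-Fenchel decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizations of the Fenchel sub-problem are often designed to return facets. We determine the worst-case cost of this requirement. We consider a block of $n$ variables and unstabilized master problems. Cuts may be chosen by any randomized rule that knows the block, the objective and all past primal master solutions, but neither the linking constraints nor the dual values. Suppose that every cut must define a face of dimension at least $n-r$. Then the best rule needs
$$\Theta\Big(\frac{n^2}{r}\log\frac1\varepsilon\Big)$$
cuts to come within a factor $1+\varepsilon$ of the Dantzig-Wolfe bound. This holds over packing blocks with a feasible origin, for $n\ge25$, $1\le r\le n$ and $\varepsilon\le(10^4\log_2n)^{-2}$. Facets are therefore slower than unrestricted cuts by a factor of order $n$, and no choice of direction in a directional normalization removes this factor. The lower bound uses instances with an optimal initial column. It holds for every tie-breaking rule that depends only on the optimal face and, for facets, on instances without ties. A separation of order $n/\log n$ already occurs on a 0-1 knapsack block with three distinct weights.

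## 1 Introduction

The linear relaxation of a mixed integer linear program can be strengthened by replacing a block of constraints with its integer hull. Dantzig-Wolfe decomposition computes the resulting bound by generating points of this hull, and Fenchel decomposition computes it by generating cuts. In the latter method, many cuts separate the current master solution, and a normalization decides which one is returned.

A common design goal is that the cut should define a facet [3, 7]. Lamothe, Haït, Rachelson, Contardo and Gendron [11] obtain facets through a directional normalization. They run both master problems and separate the Fenchel solution in the direction of the Dantzig-Wolfe solution. Their method uses no dual information, and their experiments show that the choice of direction matters greatly. This raises the question of how much could still be gained from a better direction, or from any other way of selecting facets.

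Existing results do not answer this question. The convergence theorems in [2, 11] establish finiteness. Chen, Günlük and Lodi [5] show that one cut per block recovers the Dantzig-Wolfe bound, but that cut is read from an optimal dual solution. By Carathéodory's theorem it can be replaced by $n$ facets (see also [10]), so counting the facets in a certificate cannot give a lower bound above $n$. The classical oracle lower bound for convex optimization is of order $n\log(1/\varepsilon)$ [14] and does not distinguish facets from other cuts. On the positive side, Clarkson's reweighting method [6] selects facets using only past primal solutions. With $m$ facets, it needs $O(n\log m)$ expected rounds of $O(n^2)$ facets. Finally, Walter [17] found experimentally that face dimension does not predict the usefulness of a cut in branch-and-bound. We are not aware of an earlier result that determines how the best possible convergence speed depends on face dimension.

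Our contributions, all in the model of Section 2, are the following.

- We prove that every rule whose cuts define faces of dimension at least $n-r$ needs $\Omega((n^2/r)\log(1/\varepsilon))$ cuts in the worst case, in the parameter range given in the abstract. The case $r=1$ covers every facet-generating normalization, even an adaptive one with unlimited memory.
- We give a matching rule for every $r$. For $r=1$ it is a directional normalization with suitably chosen guide points. The bound counts cuts, not the work needed to compute them.
- We exhibit a 0-1 knapsack block on which, at accuracy $1/(5n^2)$, every rule needs $\Omega(n^2)$ facets in the worst case, whereas $O(n\log n)$ unrestricted cuts suffice.

Several ingredients are borrowed. Revealing a hidden string digit by digit is a standard device in oracle lower bounds [4, 14]. Our upper bound uses the center-of-gravity method [12, 15] in the space of inequalities, as is done in the learning of halfspaces [13], together with a theorem of Dobbins [8]. The main new ingredient is a master problem that charges $\Omega(n/r)$ cuts for each digit it reveals.

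Section 2 defines the model, and Section 3 explains the geometry behind the ratio $n/r$. Sections 4 and 5 present the lower and upper bounds. Section 6 treats capacity constraints. The longer proofs are in the appendices.

## 2 Context

We follow the notation of [11] and study
$$z^*=\max\{c(x,u)\;:\;(x,u)\in LR_1,\ x\in Q_2\}.$$
The vector $x\in\mathbb R^n$ contains the variables of the decomposed block, $u$ contains the other variables, and $c$ is linear. The polytope $LR_1$ is given by the linking constraints. The polytope $LR_2\subset\mathbb R^n$ is the linear relaxation of the block, and $Q_2\subseteq LR_2$ is its mixed-integer hull.

We always assume that $Q_2$ is full-dimensional and that $LR_1$ and $Q_2$ contain the origin. An instance is a *packing instance* if $LR_2\subset\mathbb R^n_+$ and if $0\le x'\le x\in Q_2$ implies $x'\in Q_2$. This places no further condition on $LR_1$.

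The outer approximation $\check Q_2$ starts as $LR_2$. The inner approximation $\hat Q_2$ starts as the convex hull of some initial columns, which include the origin and are part of the instance. An iteration has three steps:

1. The Fenchel master problem, in which $\check Q_2$ replaces $Q_2$, returns an optimal solution $(\check x,\check u)$.
2. The Dantzig-Wolfe master problem, in which $\hat Q_2$ replaces $Q_2$, returns an optimal solution $(\hat x,\hat u)$.
3. A *rule* adds one inequality valid for $Q_2$ to $\check Q_2$, and any finite set of points of $Q_2$ to $\hat Q_2$.

The rule knows $Q_2$, $LR_2$, $c$, $\varepsilon$, the initial columns and all solutions returned so far. It may use randomization and unlimited computation. It does not see $LR_1$ or any dual solution. Its *cost* is the number of cuts generated before the Fenchel value first becomes at most $(1+\varepsilon)z^*$.

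For $1\le r\le n$, an *$r$-cut* is a valid inequality that defines a face of $Q_2$ of dimension at least $n-r$. An *$r$-rule* returns only $r$-cuts. Thus the nontrivial 1-cuts are the facets, and the $n$-cuts are all supporting inequalities.

The model includes Fenchel decomposition with any normalization and the coupled method of [11]. It also includes in-out separation [1] and projective cutting planes [16] when their inner points are computed from the information above. Cuts need not be violated by $\check x$, so a method that adds several cuts at once can be simulated by adding them one at a time. Methods that modify the master problem, such as bundle methods, are not included.

We call a linear programming solver *consistent* if its output depends only on the set of optimal solutions. Lexicographic and minimum-norm tie-breaking are examples.

## 3 Geometric interpretation of the face dimension

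Translate $Q_2$ for a moment so that the origin is an interior point. Valid inequalities $\pi x\le1$ then correspond to the points of the polar polytope $Q_2^\circ$, and $r$-cuts correspond to the points of its $(r-1)$-skeleton. A collection of cuts implies every cut in its convex hull. A rule confined to a skeleton can therefore imitate any cut by enclosing it. The next theorem bounds the number of points that this requires.

**Theorem (Dobbins [8]).** *Every point of a polytope of dimension $qj$ is the barycenter of $q$ points lying in faces of dimension at most $j$.*

**Lemma 1.** *Let $\mathcal F$ be a finite system of inequalities describing $Q_2$.*

*(a) Every $r$-cut is a nonnegative combination of at most $r$ members of $\mathcal F$.*

*(b) Every valid inequality is implied by at most $2n/r$ inequalities that are $r$-cuts.*

*Proof.* (a) By linear programming duality, the cut is a nonnegative combination of members of $\mathcal F$ that are tight on its face. Their normals lie in a space of dimension at most $r$. Carathéodory's theorem for cones reduces their number to at most $r$. The right-hand sides still agree because all these inequalities are tight on the face.

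(b) After the translation above, we may strengthen the inequality to a supporting one, $\pi x\le1$. Then $\pi$ lies in a facet $G$ of $Q_2^\circ$. If $r=1$, Carathéodory's theorem writes $\pi$ as a convex combination of at most $n$ vertices of $G$.

If $r\ge2$, let $q=\lceil(n-1)/(r-1)\rceil$. Apply Dobbins's theorem to $G\times[0,1]^{q(r-1)-(n-1)}$ and project onto $G$. This writes $\pi$ as the barycenter of $q$ points in faces of $G$ of dimension at most $r-1$. By polarity, each of these points is an $r$-cut. Finally, $q\le(n+r-3)/(r-1)\le2n/r$ because $2\le r\le n$. ∎

Part (b) says that imitating one cut costs at most $2n/r$ cuts. One might hope to pay this price only once: first locate a good cut using facets as probes, then enclose it. Our construction rules this out.

In the construction, every useful inequality comes in $k=\Theta(n)$ copies, or *colors*, which differ in one variable $s_j$. The linking constraints involve only the mean of $s_1,\dots,s_k$. When a facet of color $j$ is added, the master problem can lower $s_j$ and raise the other color variables. It is forced to reveal something new only after half of the colors have been covered, and an $r$-cut covers at most $r$ of them.

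## 4 A lower bound for all normalizations

### 4.1 Presentation of the construction

Consider a packing block with $LR_2\subseteq[0,1]^n$, and call its last $k$ variables $s_1,\dots,s_k$. Let $Mx$ be the vector obtained from $x$ by replacing these variables with a single coordinate, their mean. For $J\subseteq[k]=\{1,\dots,k\}$, let $\mathbf 1_J\in\mathbb R^n$ be the indicator vector of the variables $s_j$, $j\in J$.

Fix $\varepsilon\in(0,1]$, a vertex $x^\circ$ of $Q_2$ and numbers $\eta_1,\dots,\eta_N>0$. Let $p_1,\dots,p_N$ be random points of $Q_2$ with finitely many outcomes. We call the indices $1,\dots,N$ *levels*, and we set
$$b_0=Mx^\circ,\qquad b_\ell=M\big(p_\ell+\tfrac12\eta_\ell\mathbf 1_{[k]}\big).$$
We require four properties.

**(H1)** $Q_2$ is described by a finite system $\mathcal F$ in which each inequality has at most one positive coefficient on $s_1,\dots,s_k$, and any such coefficient equals 1. If it is on $s_j$, we say that the inequality has *color* $j$.

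**(H2)** The point $x^\circ$ is the only point of $Q_2$ with $Mx\ge b_0$. Moreover, $p_\ell+\eta_\ell\mathbf 1_J\in LR_2$ for all $\ell$ and $J$.

**(H3)** For each outcome there is $\omega\ge0$ such that $\omega Mx\le1$ is valid for $Q_2$, $\omega b_0=1$, and $\omega b_\ell\ge1+5\varepsilon$ for all $\ell\ge1$.

**(H4)** Call a colored inequality *near* level $\ell$ if its slack at $p_\ell$ is less than $2\eta_\ell$. For each colored inequality and each $\ell$, the expected number of levels $\ell'\ge\ell$ that it is near, given $p_1,\dots,p_\ell$, is at most $\Gamma$.

The linking constraints $LR_1$ are
$$
0\le x\le 1,\qquad u\ge0,\qquad \sum_{\ell=0}^N u_\ell\le1,\qquad Mx\ \ge\ u_0b_0+\frac1{1+\varepsilon}\sum_{\ell=1}^Nu_\ell b_\ell. \tag{1}
$$
The objective does not depend on the outcome:
$$
c(x,u)=u_0+\sum_{\ell=1}^N\nu_\ell u_\ell,\qquad \nu_\ell=1+2\varepsilon-\rho_\ell,\qquad \rho_\ell=(\varepsilon/2)^{N+1-\ell}. \tag{2}
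$$
The initial columns are $0$ and $x^\circ$. The penalties $\rho_\ell$ grow fast enough that the master problem does not use a later level while an earlier one remains available.

**Proposition 1.** *Under (H1)–(H4), every outcome has $z^*=1$, and the Dantzig-Wolfe master problem always returns $\hat x=x^\circ$. With any consistent solver, every $r$-rule has expected cost at least*
$$\frac{kN}{4r\Gamma}.$$
*For $r=1$, the objective can be perturbed, independently of the outcome, so that all master problems have unique optimal solutions and the same bound holds.*

The proof is in Appendix A. It uses only that each cut is implied by $r$ members of $\mathcal F$. For $r=n$ it therefore covers all valid inequalities.

### 4.2 A family of hard blocks

Let $n=1+2d+k$ and write $x=(x_0,v,s)$, where $v=(v_1,\dots,v_d)$ and each $v_i$ belongs to $\mathbb R^2$. For an integer $H$, define
$$\mathcal T=\{0,\,2^{-H},\,2\cdot2^{-H},\dots,1\},\qquad y(t)=\big(1-t^2,\ 1-(1-t)^2\big),\qquad \gamma(v)=\sum_{i=1}^d\max_{t\in\mathcal T}y(t)v_i .$$

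The relaxation $LR_2$ consists of $x\ge0$, the linear inequalities expressing $\gamma(v)\le1$, and a set of conflict constraints. These say that any two scalar variables from different groups among $x_0$, $v$ and $s$ sum to at most 1. The variables $x_0$ and $s$ are binary.

In a mixed-integer solution at most one group is nonzero. The hull is
$$
Q_2=\Big\{x\ge0\;:\;x_0+\sum_{i=1}^dy(t_i)v_i+s_j\le1\quad\forall t\in\mathcal T^d,\ j\in[k]\Big\}. \tag{3}
$$
Indeed, (3) says that $x_0+\gamma(v)+\max_js_j\le1$, which every solution satisfies. Conversely, such a point is a convex combination of $(1,0,0)$, $(0,v/\gamma(v),0)$, $(0,0,s/\max_js_j)$ and the origin, where groups equal to zero are omitted.

Although $LR_2$ has exponentially many rows, the optimization oracle is simple. It compares the optima over a point, $d$ polygons and a cube.

**Theorem 1.** *Let $n\ge25$ and $0<\varepsilon<1/(10^4\log_2n)$. There is a distribution of packing instances, sharing a block (3), an objective and two initial columns, with the following property. For every $1\le r\le n$ and every consistent solver, every $r$-rule has expected cost at least*
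$$\frac{n^2}{2048\,r}\,\log_2\frac1{10^4\,\varepsilon\log_2n}.$$
*The linking constraints have $O(n\log(1/\varepsilon))$ variables and $O(n)$ rows besides bounds. For $r=1$, the bound also holds on instances in which all master problems have unique optimal solutions.*

The proof, in Appendix B, hides a number $\theta_i\in\mathcal T$ in each polygon and lets successive levels reveal its binary digits.

### 4.3 A note on degeneracy and dual information

On these instances the Dantzig-Wolfe solution is optimal from the start, and all iterations are spent proving it. Every colored inequality in (3) is tight at $x^\circ=(1,0,0)$. Hence every violated facet, suitably scaled, is optimal for the directional sub-problem guided by $\hat x=x^\circ$. Proposition 1 of [11] says that an iteration invalidates either all dual solutions of the Dantzig-Wolfe master problem or none. Theorem 1 shows that the second alternative can persist for $\Omega(n^2\log(1/\varepsilon))$ iterations, however the facets are selected.

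The difficulty does not come from the size of a certificate. The $k$ inequalities of (3) with $t=\theta$ close the gap, and so does their mean alone.

Some restriction on dual information is necessary. A rule allowed to read Dantzig-Wolfe duals could insert all vertices of $Q_2$, read off the cut of [5], and finish with $2n/r$ cuts by Lemma 1.

## 5 A rule that attains the bound

### 5.1 Presentation of the method

The rule maintains a set $\Pi$ of candidate cuts $\pi x\le1$. It applies in two situations:

- For a packing instance, let $\Pi_0=\{\pi\ge0:\pi x\le1\text{ on }Q_2\}$ and $\kappa=0$.
- If the origin is interior to $Q_2$, let $\Pi_0=Q_2^\circ$ and choose $\kappa>0$ with $-LR_2\subseteq\kappa Q_2$.

In both cases $\Pi_0$ is a full-dimensional polytope, and
$$
\pi x\ge-\kappa\ \text{ on }\Pi_0\times LR_2,\qquad Q_2=\{x\in LR_2:\pi x\le1\ \ \forall\pi\in\Pi_0\}. \tag{4}
$$

**Algorithm 1.** Set $\delta=\varepsilon/(1+\varepsilon+\kappa)$, $\Pi=\Pi_0$ and $B=\emptyset$. On receiving $\check x$:

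1. If $\check x$ violates a member of $B$, return that member.
2. Otherwise start a new *phase*: replace $\Pi$ with $\{\pi\in\Pi:\pi\check x\ge1\}$.
3. If $\operatorname{vol}\Pi<\delta^n\operatorname{vol}\Pi_0$, stop.
4. Let $g$ be the centroid of $\Pi$. Using Lemma 1, let $B$ be a set of at most $2n/r$ $r$-cuts that imply $gx\le1$. Return a member of $B$ violated by $\check x$.

**Theorem 2.** *In either situation above, for $0<\varepsilon\le1$ and any choice of optimal master solutions, Algorithm 1 stops after at most*
$$\frac{8n^2}{r}\,\ln\frac{2+\kappa}{\varepsilon}$$
*cuts. It can then supply $n+1$ columns after which the Fenchel value is at most $1+\varepsilon$ times the Dantzig-Wolfe value, and hence at most $(1+\varepsilon)z^*$.*

The proof is in Appendix C. Combining Theorems 1 and 2 gives the announced rate.

**Corollary 1.** *Let $n\ge25$, $1\le r\le n$ and $0<\varepsilon\le(10^4\log_2n)^{-2}$, and fix a consistent solver. The smallest worst-case expected cost of an $r$-rule over packing instances is $\Theta((n^2/r)\log(1/\varepsilon))$, with absolute constants.*

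### 5.2 Interpretation as a directional normalization

With guide point $p\in Q_2$, the directional sub-problem of [11] maximizes $\pi\check x-\pi_0$ over the valid inequalities $\pi x\le\pi_0$ that satisfy $|\pi(\check x-p)|\le1$. Take $p$ in the relative interior of a facet violated by $\check x$. Then
$$\pi\check x-\pi_0\le\pi(\check x-p)\le1,$$
and equality throughout requires $\pi p=\pi_0$. The suitably scaled inequality of that facet is thus the unique optimum.

For $r=1$, Algorithm 1 is therefore a way of choosing guide points. In the range of Corollary 1, the best worst-case cost of facet-generating directional normalizations is $\Theta(n^2\log(1/\varepsilon))$. For unrestricted cuts it is $\Theta(n\log(1/\varepsilon))$.

## 6 Application to capacity constraints

In the unsplittable flow problem, the block of an arc becomes a 0-1 knapsack set when its overflow is fixed to zero. We show that the separation already occurs for such a block, with its usual linear relaxation. The linking constraints are still those of (1), which are not flow constraints.

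**Theorem 3.** *Let $n\ge12$ and $\varepsilon=1/(5n^2)$. There is a 0-1 knapsack block with $n$ items, three distinct integer weights and capacity at most $n^2/4$, and a distribution of instances on this block, such that with any consistent solver every $r$-rule has expected cost at least $n^2/(128r)$. On the same instances, Algorithm 1 with $r=n$ has cost at most $8n\ln(10n^2)$.*

*Proof.* Let $d=\lfloor(n-1)/3\rfloor$ and $k=n-1-2d$, so that $k\ge d\ge n/4$. The block has binary variables $x_0$, $v_1,\dots,v_{2d}$, $s_1,\dots,s_k$ and the constraint
$$2dk\,x_0+k\sum_{i=1}^{2d}v_i+\sum_{j=1}^ks_j\le(2d+1)k. \tag{5}$$
We check the hypotheses of Proposition 1.

**1) The hull.** If $x_0=0$, all other items fit. If $x_0=1$, the hull of the feasible vectors $(v,s)$ is
$$R=\Big\{(v,s)\ge0:\sum_iv_i+\max_js_j\le1\Big\}.$$
The slice of $Q_2$ at $x_0\in[0,1]$ is therefore $(1-x_0)[0,1]^{n-1}+x_0R$. Since $R$ is down-closed, a vector $(v,s)\ge0$ lies in this slice exactly when the positive part of $(v,s)-(1-x_0)\mathbf 1$ lies in $x_0R$. Thus $Q_2$ is described by $x\ge0$, $x_0\le1$ and, for all $S\subseteq[2d]$ and $j\in[k]$,
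$$\sum_{i\in S}(v_i+x_0-1)\le x_0,\qquad \sum_{i\in S}(v_i+x_0-1)+(s_j+x_0-1)\le x_0. \tag{6}$$
This gives (H1).

**2) The levels.** Split $[2d]$ into $d$ pairs, and mark one member of each pair uniformly and independently. Set $N=d$ and $\eta_\ell=1/(4d)$. All coordinates of $p_\ell$ equal $\frac12$, except in the first $\ell$ pairs. There the marked variable equals $\frac12+\frac1{2\ell}$ and the other equals $\frac12-\frac1{2\ell}$.

Both inequalities in (6) have slack zero at $p_\ell$ if $S$ contains exactly the marked member of each of the first $\ell$ pairs. Otherwise their slack is at least $1/(2\ell)\ge2\eta_\ell$. Hence $p_\ell\in Q_2$. Given the first $\ell$ marks, a colored inequality is near level $\ell'\ge\ell$ with probability at most $2^{\ell-\ell'}$. So (H4) holds with $\Gamma=2$.

**3) The remaining hypotheses.** Let $x^\circ=(0,\mathbf 1,\mathbf 1)$. A point of $Q_2$ with $Mx\ge Mx^\circ$ has $v=\mathbf 1$ and $s=\mathbf 1$, and (5) then forces $x_0=0$. The point $p_\ell+\eta_\ell\mathbf 1_J$ lies in the unit cube and has weight at most $2dk+k(\frac12+\frac1{4d})\le(2d+1)k$. This gives (H2).

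Let $S^*$ be the set of marked items. Averaging the colored inequalities (6) for $S^*$ over $j$ gives
$$d\,x_0+\sum_{i\in S^*}v_i+\frac1k\sum_js_j\le d+1 .$$
This inequality is tight at $x^\circ$, and $p_\ell+\frac12\eta_\ell\mathbf 1_{[k]}$ violates it by $1/(8d)$. Divide it by $d+1$. Since $8d(d+1)\le\frac89(n-1)(n+2)\le n^2$, we obtain (H3).

Proposition 1 now gives the lower bound $kd/(8r)\ge n^2/(128r)$. The upper bound is Theorem 2 with $\kappa=0$. ∎

## 7 Conclusions

For packing blocks and small $\varepsilon$, we have determined up to constants how far cut selection based on primal solutions can accelerate the Fenchel and Dantzig-Wolfe-Fenchel decompositions. The optimal worst-case number of cuts is inversely proportional to the codimension allowed for their faces. To generate fewer than order $n^2\log(1/\varepsilon)$ cuts on all instances, a method must use cuts that are not facets, use more information than the primal solutions, or change the master problem.

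Some questions remain open. A factor $\log n$ separates our bounds for knapsack blocks. We do not know whether the loss persists when a single facet closes the gap. Finally, Algorithm 1 relies on exact centroids and, for intermediate $r$, on an existence theorem, and we have not studied its efficient implementation.

## Appendix A. Proof of Proposition 1

Call level $\ell$ *open* if the current $\check Q_2$ contains a point with $Mx\ge b_\ell$, and *closed* otherwise. A closed level stays closed. We write $e_0,\dots,e_N$ for the unit vectors in the space of $u$.

*Scheme of the proof.* Steps 1 and 2 show that neither master problem reveals anything beyond the first open level. Step 3 shows that closing a level takes at least $k/(2r)$ cuts aimed at it. Step 4 shows that a cut can be aimed at few unrevealed levels, and concludes by counting. Step 5 removes ties when $r=1$.

**1) The Dantzig-Wolfe master problem.** Suppose that $(x,u)$ satisfies (1) and $x\in Q_2$. By (H3) and the inequality $1+5\varepsilon\ge(1+\varepsilon)(1+2\varepsilon)$,
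$$1\ \ge\ \omega Mx\ \ge\ u_0+(1+2\varepsilon)\sum_{\ell\ge1}u_\ell .$$
Since $\nu_\ell<1+2\varepsilon$, we have $c(x,u)\le1$, with equality only if $u=e_0$. In that case (H2) gives $x=x^\circ$. The point $(x^\circ,e_0)$ is feasible, so $z^*=1$. As $x^\circ$ is an initial column, this point is the unique optimum of every Dantzig-Wolfe master problem.

**2) The Fenchel master problem.** Suppose that level $\ell$ is open, and take $\bar x\in\check Q_2$ with $M\bar x\ge b_\ell$. The point $(\bar x,e_\ell)$ is feasible, so the Fenchel value is at least $\nu_\ell\ge1+\frac32\varepsilon$.

We claim that every optimal solution has $u_{\ell+1}=\dots=u_N=0$. Let $(x,u)$ be feasible with value $z$ and with $\mu=\sum_{i>\ell}u_i>0$. Put $\tau=\mu/(\mu+\varepsilon)$, so that $(1-\tau)\mu=\tau\varepsilon$. Let $\tilde u$ be $u$ with its coordinates beyond $\ell$ set to zero, and define
$$x'=(1-\tau)x+\tau\bar x,\qquad u'=(1-\tau)\tilde u+\tau(1+\varepsilon)e_\ell .$$
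Then $x'\in\check Q_2$ and $\sum_iu_i'=(1-\tau)\sum_iu_i+\tau\le1$. The last constraint of (1) holds because all $b_i$ are nonnegative and $M\bar x\ge b_\ell$. So $(x',u')$ is feasible.

Since $\nu_i$ decreases with $i$, the value $z'$ of this point satisfies
$$z'\ge(1-\tau)(z-\mu\nu_{\ell+1})+\tau(1+\varepsilon)\nu_\ell=z+\tau\big[\nu_\ell-z+\varepsilon(\nu_\ell-\nu_{\ell+1})\big].$$
We have $z<1+2\varepsilon$, so $\nu_\ell-z>-\rho_\ell$. Also $\varepsilon(\nu_\ell-\nu_{\ell+1})=(2-\varepsilon)\rho_\ell\ge\rho_\ell$. Hence $z'>z$, which proves the claim.

It follows that **while level $\ell$ is open, the optimal face depends only on $\check Q_2$ and $p_1,\dots,p_\ell$**.

**3) Closing a level.** Write $\sigma_f(x)$ for the slack of $f\in\mathcal F$ at $x$. By Lemma 1(a), the slack of each possible cut is at least $\sum_f\alpha_f\sigma_f$ for some $\alpha\ge0$ with at most $r$ nonzero entries. Fix one such $\alpha$ for each cut, independently of the outcome. Let $A$ be the total weight of its colored inequalities. We say that the cut *hits* level $\ell$ if the colored inequalities near level $\ell$ carry weight greater than $A/2$.

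Suppose that fewer than $k/(2r)$ of the generated cuts hit level $\ell$. These cuts use fewer than $k/2$ colors. Let $J$ be the set of the remaining colors, and let $\bar x=p_\ell+\eta_\ell\mathbf 1_J$. Then $M\bar x\ge b_\ell$, and $\bar x\in LR_2$ by (H2). We check that $\bar x$ satisfies every generated cut.

**3.1)** If $f$ is uncolored or has a color outside $J$, then $\sigma_f(\bar x)\ge\sigma_f(p_\ell)\ge0$ by (H1). So $\bar x$ satisfies the cuts that hit level $\ell$.

**3.2)** For every colored $f$, we have $\sigma_f(\bar x)\ge\sigma_f(p_\ell)-\eta_\ell$. In a cut that does not hit level $\ell$, the colored inequalities with $\sigma_f(p_\ell)\ge2\eta_\ell$ carry weight at least $A/2$. The slack of this cut at $\bar x$ is therefore at least $\frac A2\cdot2\eta_\ell-A\eta_\ell=0$.

Thus level $\ell$ is open. In other words, **a closed level has been hit by at least $k/(2r)$ cuts**.

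**4) Counting.** Condition on the random choices of the rule, so that it becomes deterministic. Let $C_t$ be the cut of iteration $t$. Let $\ell_t$ be the first open level at the start of that iteration, with $\ell_t=N+1$ if none is open. Let $T$ be the number of iterations with $\ell_t\le N$. By Step 2, the cost is at least $T$. We may assume that $T$ is finite for every outcome.

**4.1)** Fix $t$ and $\ell\le N$. We show that the event $\{\ell_t=\ell\}$, and the cut $C_t$ on this event, are determined by $p_1,\dots,p_\ell$.

Take two outcomes that share these points, and suppose that $\ell_t=\ell$ for the first. In the first run, level $\ell$ is open at iterations $1,\dots,t$. If the two runs agree before one of these iterations, they have the same $\check Q_2$, so level $\ell$ is open in both. By Steps 1 and 2 and the consistency of the solver, the rule receives the same solutions in both runs and returns the same cut. By induction the runs agree through iteration $t$. The levels $1,\dots,\ell$ also have the same status in both runs, so $\ell_t=\ell$ for the second outcome.

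**4.2)** A cut with $A=0$ hits no level. For any other cut, the indicator that it hits a level is at most $2/A$ times the weight of its inequalities near that level.

For $t\le T$, let $X_t$ be the number of levels $\ell'\ge\ell_t$ hit by $C_t$. For $t>T$, let $X_t=0$. By Step 4.1 we may apply (H4) on each event $\{\ell_t=\ell\}$, which gives $\mathbb E[X_t]\le2\Gamma\,\mathbb P(t\le T)$. Therefore
$$\mathbb E\Big[\sum_tX_t\Big]\le2\Gamma\,\mathbb E[T].$$

**4.3)** Fix a level $\ell$ and consider the first iteration $t$ with $\ell_t>\ell$. Level $\ell$ is then closed, so at least $k/(2r)$ earlier cuts hit it. Each of them was generated while the first open level was at most $\ell$, so each of these hits is counted in $\sum_tX_t$. Summing over $\ell$ gives $\sum_tX_t\ge kN/(2r)$. With Step 4.2, we obtain $\mathbb E[T]\ge kN/(4r\Gamma)$.

**5) Removing ties.** For $r=1$ there are finitely many outcomes and finitely many sets of facets, hence finitely many Fenchel master problems. Add $(\xi,\xi^2,\xi^3,\dots)$ to $c$. For sufficiently small $\xi>0$, each of these problems has a unique optimum, namely its lexicographically largest optimum for $c$. The point $(x^\circ,e_0)$ remains the unique optimum over $Q_2$, and therefore over every $\hat Q_2$.

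The runs are thus those of a consistent solver for the original objective. While a level is open, the Fenchel value is still at least $1+\frac32\varepsilon$. This exceeds $1+\varepsilon$ times the perturbed value of $z^*$ when $\xi$ is small, so the bound of Step 4 applies. ∎

## Appendix B. Proof of Theorem 1

*Scheme of the proof.* We choose the parameters, define the levels, verify (H1)–(H4) with $\Gamma=8$, and apply Proposition 1.

**1) Parameters.** Let $d=\lfloor(n-1)/3\rfloor$, $k=n-1-2d$ and $w=\lceil\log_2d\rceil$. For $n\ge25$ we have
$$k\ge d\ge n/4,\qquad w\le d/2,\qquad w\le\log_2n .$$
Let $H$ be the largest integer with $4^{-H}\ge5\varepsilon$, and let $h_0$ be the smallest integer with $2^{h_0}\ge18\sqrt w$. Then $4^{H+1}>1/(5\varepsilon)$ and $4^{h_0}<1296w$. Hence
$$H-h_0+1\ >\ \frac12\log_2\frac1{10^4\,\varepsilon\log_2n}\ >\ 0. \tag{7}$$

**2) Levels.** For $\theta\in[0,1]$, put
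$$m(\theta)=1-\theta(1-\theta)\in[\tfrac34,1],\qquad a(\theta)=\frac{(1-\theta,\ \theta)}{m(\theta)}\in[0,1]^2 .$$
Expanding the product gives
$$y(t)\,a(\theta)=1-\frac{(t-\theta)^2}{m(\theta)}. \tag{8}$$

Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $\mathcal T\setminus\{1\}$. Let $\theta_i^h$ be $\theta_i$ truncated to $h$ binary digits. The levels are the pairs $(i,h)$ with $w<i\le d$ and $h_0\le h\le H$, in lexicographic order. Thus $N=(d-w)(H-h_0+1)$.

For $\ell=(i,h)$, set $\eta_\ell=4^{1-h}$ and $p_\ell=(0,v,0)$, where
$$v_i=\tfrac12a(\theta_i^h),\qquad v_{i'}=\tfrac1{2w}a(\theta_{i'})\quad\text{for }i-w\le i'<i,$$
and all other components of $v$ are zero. By (8), the slack at $p_\ell$ of the inequality $(t,j)$ of (3) is
$$
D_\ell(t)=\frac{(t_i-\theta_i^h)^2}{2\,m(\theta_i^h)}+\sum_{i'=i-w}^{i-1}\frac{(t_{i'}-\theta_{i'})^2}{2w\,m(\theta_{i'})}. \tag{9}
$$
This is nonnegative, so $p_\ell\in Q_2$.

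**3) Hypotheses (H1)–(H3).** The description (3) gives (H1).

Let $x^\circ=(1,0,0)$. In $Q_2$, the condition $x_0\ge1$ forces $s=0$ and $\gamma(v)=0$. It also forces $v=0$, because $y(0)=(1,0)$ and $y(1)=(0,1)$. The point $p_\ell+\eta_\ell\mathbf 1_J$ satisfies $\gamma(v)\le1$ and has all coordinates in $[0,\frac12]$, so it lies in $LR_2$. This gives (H2).

Take $\omega=(1,y(\theta_1),\dots,y(\theta_d),1)$. The inequality $\omega Mx\le1$ is the mean of the $k$ inequalities $(\theta,j)$, and it is tight at $x^\circ$. Since $|\theta_i-\theta_i^h|<2^{-h}$, formula (9) gives $D_\ell(\theta)\le\frac23\,4^{-h}$. Hence
$$\omega b_\ell=1-D_\ell(\theta)+2\cdot4^{-h}\ \ge\ 1+4^{-H}\ \ge\ 1+5\varepsilon,$$
which is (H3).

**4) Hypothesis (H4).** Fix an inequality $(t,j)$. If it is near level $(i',h')$, its slack is less than $8\cdot4^{-h'}$. By (9), this requires
$$
|t_{i'}-\theta_{i'}^{h'}|<4\cdot2^{-h'}\qquad\text{and}\qquad |t_{i''}-\theta_{i''}|<4\sqrt w\,2^{-h_0}\quad\text{for }i'-w\le i''<i'. \tag{10}
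$$
At most 8 multiples of $2^{-h'}$ satisfy the first condition.

Fix a level $\ell=(i,h)$ and condition on $\theta_1,\dots,\theta_{i-1},\theta_i^h$. These values determine $p_1,\dots,p_\ell$, so it suffices to bound the expectation under this conditioning.

**4.1)** Consider the levels $(i,h')$ with $h'\ge h$. The number $\theta_i^{h'}$ is uniform over $2^{h'-h}$ multiples of $2^{-h'}$. The expected number of these levels that the inequality is near is at most
$$\sum_{q\ge0}\min(1,\,8\cdot2^{-q})=5 .$$

**4.2)** Consider the levels $(i+q,h')$ with $q\ge1$. The first condition in (10) has probability at most $8\cdot2^{-h'}$. The second involves $\min(q-1,w)$ indices $i''>i$. For each of them it holds with probability at most
$$8\sqrt w\,2^{-h_0}+2^{-H}\le9\sqrt w\,2^{-h_0}\le\tfrac12 .$$
All these events are independent. The expected number of these levels that the inequality is near is therefore at most
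$$\Big(\sum_{h'\ge h_0}8\cdot2^{-h'}\Big)\Big(\sum_{q=1}^{d}2^{-\min(q-1,w)}\Big)\le1\cdot(2+d\,2^{-w})\le3 .$$

Thus **(H4) holds with $\Gamma=8$**.

**5) Conclusion.** By Proposition 1, the expected cost is at least
$$\frac{k(d-w)(H-h_0+1)}{32\,r}\ \ge\ \frac{n^2}{1024\,r}\,(H-h_0+1).$$
Inequality (7) gives the stated bound. The size of the linking constraints can be read from (1), and the statement on unique optima is the last part of Proposition 1. ∎

## Appendix C. Proof of Theorem 2

**Lemma 2 (Grünbaum [9]).** *A closed halfspace that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.*

*Scheme of the proof.* We bound the length of a phase, then the number of phases. We then show that the stopping test certifies the accuracy.

**1) Length of a phase.** In Step 4 of the algorithm, $\Pi$ has positive volume and lies in $\{\pi:\pi\check x\ge1\}$. Its centroid therefore satisfies $g\check x>1$, so some member of $B$ is violated and the algorithm is well defined. A member of $B$ that has been returned is never violated again. Each phase thus returns at most $2n/r$ cuts.

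**2) Number of phases.** When a phase other than the first starts, $\check x$ satisfies all of $B$, so $g\check x\le1$ for the previous centroid $g$. By Lemma 2, the update multiplies the volume of $\Pi$ by at most $1-1/e$. (If $\check x=0$, the new set is empty.) If phase $j$ does not stop, then $(1-1/e)^{j-1}\ge\delta^n$, and so
$$j\le1+2.2\,n\ln\frac1\delta\le4n\ln\frac{2+\kappa}\varepsilon .$$
Together with Step 1, this gives the bound on the number of cuts.

**3) Accuracy.** Suppose that the algorithm stops in phase $j$. Let $(\check x^1,\check u^1),\dots,(\check x^j,\check u^j)$ be the master solutions that started the phases, and let $U$ be the final Fenchel value. Fenchel values do not increase, so each of these solutions has value at least $U$.

**3.1)** No $\pi\in\Pi_0$ satisfies $\pi\check x^i\ge1+\varepsilon$ for all $i$. Otherwise, by (4), every $\pi'\in(1-\delta)\pi+\delta\Pi_0$ would satisfy
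$$\pi'\check x^i\ge(1-\delta)(1+\varepsilon)-\delta\kappa=1\qquad\text{for all }i .$$
Then $\Pi$ would have volume at least $\delta^n\operatorname{vol}\Pi_0$, contrary to the stopping test.

**3.2)** By the minimax theorem, some convex combination $(\bar x,\bar u)$ of these solutions satisfies $\pi\bar x\le1+\varepsilon$ for all $\pi\in\Pi_0$. Its weights can be computed from $Q_2$ and the points $\check x^i$.

Since $LR_1$ and $LR_2$ contain the origin, $(\bar x,\bar u)/(1+\varepsilon)$ belongs to $LR_1$, and $\bar x/(1+\varepsilon)$ belongs to $Q_2$ by (4). The value of this solution is at least $U/(1+\varepsilon)$. The rule supplies at most $n+1$ vertices of $Q_2$ whose convex hull contains $\bar x/(1+\varepsilon)$. The Dantzig-Wolfe value is then at least $U/(1+\varepsilon)$, and in particular $U\le(1+\varepsilon)z^*$. ∎
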